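# Lower bounds on the number of supports visited by the extended discrete first-order algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oda *et al.* (2021) extended the discrete first-order algorithm to $\ell_{2,0}$-norm constrained matrices and obtained the same convergence properties as for vectors. We show that the worst-case behavior nevertheless depends strongly on the number $p$ of columns. We study least squares with $p$ responses and $k$ explanatory variables whose Gram matrix is $I_k-\rho 1_k1_k'$, $0<\rho<1/k$, as in a one-way layout. The algorithm starts from the thresholded least squares estimator and has step size $1/L\le 1/\ell$, where $\ell$ is the Lipschitz constant of the gradient.

For $p=1$ and almost all data, it visits at most $k$ supports. For every fixed $p$, every such design and every $L\ge\ell$, we construct a sparsity level and an open set of responses for which it visits $\Omega(\min\{k^p,\rho kL/(L-\ell)\})$ supports. When $L=\ell$, and apart from a null set of data, the order $k^p$ is exact for $p\le2$ and is within a factor $k$ of the worst case for all $p$. For a suitable $L>\ell$, the construction also attains the rate bound of Oda *et al.* up to a constant depending only on $p$.

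## 1 Introduction

Selecting variables for several responses at once leads to optimization over matrices with few non-zero rows. Let $\|\Theta\|_{2,0}$ count the non-zero rows of $\Theta=(\theta_1,\ldots,\theta_k)'\in\mathbb R^{k\times p}$. We study the problem

$$\min_\Theta g(\Theta)\ \text{ subject to }\ \|\Theta\|_{2,0}\le q, \tag{1}$$

where $g$ is convex and bounded below, and its gradient $D(\Theta)$ is $\ell$-Lipschitz. In regression, $k$ is the number of explanatory variables and $p$ is the number of responses.

For $p=1$, Bertsimas *et al.* [3] analyzed the discrete first-order algorithm (DFA), also known as iterative hard thresholding [4]. It takes a gradient step of size $1/L$, where $L\ge\ell$, and retains the $q$ entries of largest magnitude. Oda *et al.* [10] extended it to all $p$. They proved that the iterates satisfy

$$g(\Theta_m)-g(\Theta_{m+1})\ge\frac{L-\ell}{2}\|\Theta_{m+1}-\Theta_m\|_F^2, \tag{2}$$

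$$\min_{m=1,\ldots,M}\|\Theta_{m+1}-\Theta_m\|_F^2\le\frac{2\{g(\Theta_1)-g_*\}}{M(L-\ell)}, \tag{3}$$

where $g_*=\lim_m g(\Theta_m)$. They also showed that the support is eventually constant if $L>\ell$ and the $q$-th largest row norm stays away from zero. None of these statements depends on $p$, and (3) gives no information at the largest permitted step, $L=\ell$.

Later work has refined the case $p=1$. Alcantara and Lee [1] proved subspace identification and local rates for $L>\ell$. Damadi and Shen [5] allowed $L=\ell$ and obtained convergence under a condition on the stationary values. The lower bound of Axiotis and Sviridenko [2] concerns the quality of a fixed point. Exponentially long paths are known for related methods, such as the lasso homotopy on specially constructed designs [9] and Lloyd's algorithm [11].

Here we fix a classical design and ask how many supports the extended DFA can visit when only the responses and $q$ vary. With one response, the number is almost always at most $q+1$. With $p$ responses and $L$ equal or sufficiently close to $\ell$, it can be of order $k^p$, even if the design is arbitrarily close to orthogonal. We also give a lower bound for every $L$, with upper bounds for comparison.

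The construction is a counter in which heavy digits drive light digits and are triggered by them in return. This idea comes from long transients in symmetric threshold networks; see Haken and Luby [7] and Goles and Martínez [6]. Their interaction weights can be chosen freely. In our setting the design is prescribed, each digit of arbitrary base must fit into one response, and a single row of the least squares estimator determines both the weights and the threshold of a variable.

Section 2 describes the model and the algorithm. Section 3 states the results, and section 4 illustrates them. All proofs are in the Appendix.

## 2 Optimization problem and Algorithm

### 2.1 Least squares with an equicorrelated design

Let $Y\in\mathbb R^{n\times p}$, $X\in\mathbb R^{n\times k}$ and $1\le q<k$. We take

$$g(\Theta)=\frac1{2n}\|Y-X\Theta\|_F^2,\qquad \hat\Theta=(\hat\theta_1,\ldots,\hat\theta_k)'=(X'X)^{-1}X'Y.$$

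Except in Theorem 2, $X$ is any matrix with

$$n^{-1}X'X=I_k-\rho1_k1_k',\qquad 0<\rho<1/k, \tag{4}$$

where $1_k$ is the vector of ones. Then $\ell=1$, and the condition number is $\kappa=(1-\rho k)^{-1}$. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors.

**Example** (One-way multivariate analysis of variance). Take $k$ treatment groups of size $\rho n$ and one control group. Center the treatment indicators and divide them by $\sqrt\rho$. The resulting $X$ satisfies (4). The balanced layout has $\rho=1/(k+1)$, and a control group containing half of the sample gives $\kappa=2$. With this scaling, an unconstrained intercept changes neither $\ell$ nor the iterates of the other rows, so we omit it.

### 2.2 Extended discrete first-order algorithm

Let $\mathbf H_q(A)$ be the set of matrices obtained by retaining $q$ rows of $A$ of largest norm and setting the others to zero.

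> **Algorithm 1.** Choose $L\ge\ell$ and put $\Theta_0=\hat\Theta$. For $m=0,1,\ldots$, compute
> $$\mathcal M_m=\Theta_m-L^{-1}D(\Theta_m),\qquad \Theta_{m+1}\in\mathbf H_q(\mathcal M_m).$$

This is the algorithm of [10], started at $\Theta_1\in\mathbf H_q(\hat\Theta)$ and run without a stopping rule. The *support* $S_m$ is the set of $q$ rows retained in $\Theta_m$. The number of support changes is

$$N=\#\{m\ge1: S_{m+1}\ne S_m\}.$$

A run is *tie-free* if the $q$-th largest row norm of every $\mathcal M_m$ exceeds the $(q+1)$-th.

Put $\delta=(L-\ell)/L$. Under (4), the $l$-th row of $\mathcal M_m$ is

$$\mu_{m,l}=\delta\theta_{m,l}+(1-\delta)(\hat\theta_l+w_m),\qquad w_m=\rho(\Theta_m-\hat\Theta)'1_k. \tag{5}$$

Thus, apart from the thresholding, the rows interact only through $w_m\in\mathbb R^p$.

## 3 Worst-case properties of Algorithm 1

We begin with upper bounds. (See Appendix A.)

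**Proposition 1.** Assume (4), and fix $q$ and $L\ge\ell$. For Lebesgue almost every $Y$, the run is tie-free and the following hold.

(a) If $p=1$, then $N\le q$.

(b) If $L=\ell$, then $N<\sum_{i=0}^{p+1}\binom ki$. If in addition $p=2$, then $N=O(q(k-q))$.

(c) If $L>\ell$, then $N\le 4Lk\kappa(\log\kappa)/\delta$.

Our main result shows that the linear bound (a) does not extend to any $p\ge2$. (See Appendix B.)

**Theorem 1.** Assume (4). Let $p,r,b$ be positive integers such that $q=b(3rp+1)$ satisfies $4q\le k$ and $\rho q\le1/50$. Put

$$T=3(r+r^2+\cdots+r^p),\qquad \delta_0=\frac{\rho br}{(600r)^p}.$$

There exist $Y_0\in\mathbb R^{n\times p}$ and an open neighborhood $\mathcal Y$ of $Y_0$ with the following properties, however ties are broken.

(a) If $Y\in\mathcal Y$ and $0\le\delta\le\delta_0$, then $S_1,\ldots,S_T$ are distinct.

(b) If $Y=Y_0$, $\delta=\delta_0$ and $M=T-1$, then

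$$\min_{m=1,\ldots,M}\|\Theta_{m+1}-\Theta_m\|_F^2\ \ge\ \frac1{20\cdot600^p}\cdot\frac{2\{g(\Theta_1)-g_*\}}{M(L-\ell)}.$$

Both conditions on $q$ hold whenever $k\ge50q$. For example, $r=2$, $b=1$ and $k=300p+50$ give $6(2^p-1)$ supports. This is exponential in $k$ for every design (4), including the balanced layout.

Part (b) shows that (3), including its factor $(L-\ell)^{-1}$, is attained up to a constant for fixed $p$. With $b=1$, this can last for an order of $k^p$ iterations, each of which changes the selected variables.

Choosing $r$ and $b$ according to the step size gives a bound for all $L$. (See Appendix C.)

**Corollary 1.** For every design (4), every $p$ and every $L\ge\ell$, there exist $q$ and a non-empty open set of $Y$ for which the number of distinct supports is at least

$$\min\left\{\left(\frac{k}{400p}\right)^p,\ \frac{1}{400p\cdot1200^p}\cdot\frac{\rho k}{\delta}\right\}.$$

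The second term is read as infinity when $\delta=0$.

Fix $p$, and consider the largest number of supports over $q$ and $Y$, excluding the null set in Proposition 1. Our bounds have the following orders.

| Range | Lower bound | Upper bound |
|---|---|---|
| $L=\ell$, $p\le2$ | $k^p$ | $k^p$ |
| $L=\ell$, $p\ge3$ | $k^p$ | $k^{p+1}$ |
| $\rho k^{1-p}\le\delta\le\rho k\le1/2$ | $\rho k/\delta$ | $\rho k^2/\delta$ |

We have not closed the factor $k$ in the last two rows.

In (4), the Gram matrix differs from $\ell I_k$ by a matrix of rank one. For rank $d$, the exponent is governed by the product $dp$. (See Appendix D.)

**Theorem 2.** Let $d,p\ge1$. Consider designs of full column rank with $\operatorname{rank}(\ell I_k-n^{-1}X'X)\le d$, and let $L=\ell=\lambda_{\max}(n^{-1}X'X)$.

(a) If $k\ge dp+1$, a tie-free run has at most $\{8ek/(dp+1)\}^{dp+1}$ distinct supports.

(b) For every integer $r\ge1$ and $k=3q=9rdp$, some such design and some $Y$ give a tie-free run with at least $3(r+\cdots+r^{dp})$ distinct supports. The condition number can be taken arbitrarily close to one.

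## 4 Numerical Illustration

In Theorem 1, each support encodes $p$ digits with values in $\{0,\ldots,3r\}$. For $p=r=2$, the 18 successive values are

$$(0,1),(0,2),(1,2),\ldots,(6,2),(6,3),(6,4),(6,5),(5,5),\ldots,(0,5),(0,6).$$

The second digit waits at 2 and at 5 while the first crosses its whole range.

Table 1 evaluates the formulas of Theorem 1; it does not report simulations. For $p=1$, Proposition 1(a) allows at most 182 supports in this setting.

**Table 1.** The balanced layout with $k=9050$, $q=181$ and $b=1$.

| $p$ | $r$ | $T$ | $\delta_0$ |
|---|---|---|---|
| 1 | 60 | 180 | $1.8\times10^{-7}$ |
| 2 | 30 | 2,790 | $1.0\times10^{-11}$ |
| 3 | 20 | 25,260 | $1.3\times10^{-15}$ |
| 5 | 12 | 814,356 | $6.9\times10^{-23}$ |
| 10 | 6 | 217,678,230 | $1.8\times10^{-39}$ |

These are worst-case results in exact arithmetic, and the constants are not optimized. They make no claim about typical data. A stopping rule based on the decrease of $g$ may end such a run early, before the support has settled.

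## Appendix

### A Proof of Proposition 1

#### A.1 Absence of ties

Put $Q=n^{-1}X'Y$. Then $\hat\Theta=(I_k+\rho\kappa1_k1_k')Q$ and

$$\mathcal M_m=(1-\delta)Q+\{\delta I_k+(1-\delta)\rho1_k1_k'\}\Theta_m. \tag{A.1}$$

Prescribe $S_1,\ldots,S_m$. Then $\mu_{m,i}=Q'\alpha_{m,i}$, where $\alpha_{m,i}$ is non-zero, has non-negative entries and does not depend on $Y$. For $i\ne j$, we have $\alpha_{0,i}-\alpha_{0,j}=e_i-e_j$ and

$$\alpha_{m,i}-\alpha_{m,j}=(1-\delta)(e_i-e_j)+\delta\{I(i\in S_m)\alpha_{m-1,i}-I(j\in S_m)\alpha_{m-1,j}\},$$

where $I(\cdot)$ is the indicator function. By induction, this difference is a positive multiple of $e_i-e_j$ plus a vector whose entries are all non-negative or all non-positive. Hence $\alpha_{m,i}\ne\pm\alpha_{m,j}$, and $\|\mu_{m,i}\|^2-\|\mu_{m,j}\|^2$ is a non-zero polynomial in $Y$. There are countably many such polynomials, so almost every run is tie-free. □

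#### A.2 Proof of (a)

Changing the sign of $Y$ and relabeling the rows if necessary, assume $w_1\ge0$ and $\hat\theta_1\le\cdots\le\hat\theta_k$. Call a vector *ordered* if its entries are non-decreasing. Tie-free thresholding applies a non-decreasing function to each entry. Hence, by (5), all $\mathcal M_m$ and $\Theta_m$ are ordered.

Let $v\le\tilde v$ entrywise, where both vectors are ordered and tie-free. Suppose that $i$ is retained only from $v$, and $j$ only from $\tilde v$. Then

$$(v_j-v_i)(v_j+v_i)<0<(\tilde v_j-\tilde v_i)(\tilde v_j+\tilde v_i).$$

The two differences have the same sign, and $v_j+v_i\le\tilde v_j+\tilde v_i$. Therefore the differences are positive, and $v_i<0<\tilde v_j$. It follows that $\mathbf H_q(v)\le\mathbf H_q(\tilde v)$ and that every newly retained entry is positive.

Apply this with $v=\delta\Theta_1+(1-\delta)\hat\Theta$, for which $\mathbf H_q(v)=\{\Theta_1\}$, and $\tilde v=\mathcal M_1=v+(1-\delta)w_11_k$. We obtain $\Theta_1\le\Theta_2$. By (A.1) and induction, $\Theta_m\le\Theta_{m+1}$ for all $m\ge1$. Every support change thus creates a positive entry that is never removed. Hence $N\le q$. □

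#### A.3 Proof of (b)

Put $\tau=\rho q<1$. For a set $S$ of $q$ rows, define

$$z_S=-\sum_{l\notin S}\hat\theta_l,\qquad \psi_S(w)=\sum_{l\in S}\|\hat\theta_l\|^2+2z_S'w,\qquad V(S)=\max_w\left\{\psi_S(w)-\frac{1-\tau}{\rho}\|w\|^2\right\}.$$

The maximum is attained at $w_S=\rho z_S/(1-\tau)$. By (5), $S=S_{m+1}$ is the unique maximizer of $\psi_S(w_m)$, and $w_{m+1}=\tau w_m+(1-\tau)w_S$.

Suppose that $\tilde S=S_{m+2}\ne S$. The affine function $\psi_{\tilde S}-\psi_S$ is negative at $w_m$ and positive at $w_{m+1}$, so it is positive at $w_S$. Thus $V(\tilde S)>V(S)$, and the run has $N+1$ distinct supports.

Each support has the form $\{l:\|\hat\theta_l\|^2+2\hat\theta_l'w>\gamma\}$, with equality for no $l$. It is therefore determined by an open cell of an arrangement of $k$ hyperplanes in the space $\mathbb R^{p+1}$ of $(w,\gamma)$. There are at most $\sum_{i=0}^{p+1}\binom ki$ such cells.

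For $p=2$, the complement of a support consists of the $k-q$ points $\hat\theta_l$ nearest to $-w$. Lee [8] proved that the order-$j$ Voronoi diagram of $k$ planar points in general position has $O(j(k-j))$ cells. Take $j=k-q$. □

#### A.4 Proof of (c)

Put $G_m=g(\Theta_m)-g(\hat\Theta)$ and $\gamma=\|\Theta_1-\hat\Theta\|_F$, which is positive for almost every $Y$. Since $\Theta_1$ is a feasible point nearest to $\hat\Theta$, we have $G_1\le\gamma^2/2$ and $G_m\ge\gamma^2/(2\kappa)$ for $m\ge1$.

Suppose that $S_{m+1}\ne S_m$, and put $s=\|\Theta_{m+1}-\Theta_m\|_F$. An entering row has norm at most $s$, and hence so does every discarded row of $\mathcal M_m$. Therefore

$$\|D(\Theta_m)\|_F=L\|\Theta_m-\mathcal M_m\|_F\le L(1+\sqrt k)s\le2L\sqrt k\,s.$$

Strong convexity gives $G_m\le\kappa\|D(\Theta_m)\|_F^2/2\le2\kappa kL^2s^2$. By (2),

$$G_{m+1}\le\left(1-\frac{\delta}{4Lk\kappa}\right)G_m.$$

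At all other iterations, $G_m$ does not increase. Since $G_m\ge G_1/\kappa$ throughout, the bound follows. □

### B Proof of Theorem 1

#### B.1 A counter

Fix integers $P,r\ge1$. Let $F$ be the function of period 6 with

$$(F(0),\ldots,F(5))=(-8,-7,7,8,7,-7).$$

Put $E(j)=3r$ if $F(j)>0$, and $E(j)=0$ otherwise.

A *state* is $t\in\{0,\ldots,3r\}^P$, with the convention $t_{P+1}=2$. Digit $i$ has direction $\sigma_i=\operatorname{sign}F(t_{i+1})$ and target $E(t_{i+1})$. It is *active* if it differs from its target. It is *at a gate* if $i\ge2$, it is active, and $t_i+\sigma_i\equiv0\pmod3$.

Start from $t^{(0)}=0$. Obtain $t^{(m+1)}$ from $t^{(m)}$ by adding $\sigma_i$ to the active digit of smallest index $i$. If no digit is active, leave the state unchanged.

**Lemma 1.** This sequence has the following properties.

(i) Digit $i$ moves $3r^{P-i+1}$ times. With $T=3(r+\cdots+r^P)$, the states $t^{(0)},\ldots,t^{(T)}$ are distinct, and the sequence is constant afterwards.

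(ii) If $2\le i\le P$ and digit $i-1$ is active, then digit $i$ is at a gate. Consequently, every active digit $i$ has $F(t_{i+1})=7\sigma_i$.

(iii) Suppose that digit $i$ is at a gate and digit $i-1$ is at distance $\nu$ from its target. Then the latest move among the digits $i,\ldots,P$ added $\sigma_i$ to digit $i$, and at least $3r-\nu$ moves have followed it.

*Proof.* Initially only digit $P$ is active. While a digit is active, no higher digit moves, so its direction is fixed. When a digit moves, all lower digits are at their targets.

The sign of $F(t_i)$ changes exactly when $t_i$ moves between the residues 1 and 2 modulo 3. For $i\ge2$, these are exactly the moves that bring digit $i$ to a gate. They are also exactly the moves that activate digit $i-1$, which is then at distance $3r$ from its new target. This gives (iii) and the first claim of (ii). The second claim follows because $|F(j)|=7$ unless $3$ divides $j$.

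Each activation of digit $i$ leads to $3r$ moves of that digit and, if $i\ge2$, to $r$ activations of digit $i-1$. This gives the counts in (i). The rule is deterministic and stops after exactly $T$ moves, so no state is repeated before then. □

#### B.2 Affine scores for the counter

Let $W_{ij}\in[9,11]$ be arbitrary weights, for $1\le i\le P$ and $1\le j\le3r$. Put

$$\omega_i=(600r)^{(i-1)/2},\qquad K_i(j)=W_{i1}+\cdots+W_{ij},\qquad \Delta_j=F(j)-F(j-1),$$

with $K_i(0)=0$. Note that $|\Delta_j|\le14$. Define

$$h_{ij}=\begin{cases}K_i(j-1)+7&(i\ge2,\ j\equiv0 \bmod 3),\\ K_i(j)-7&(i\ge2,\ j\equiv1\bmod 3),\\ K_i(j-1)+5&(\text{otherwise}).\end{cases}$$

In all cases,

$$K_i(j-1)+2\le h_{ij}\le K_i(j)-2. \tag{B.1}$$

For $u\in\mathbb R^P$, let $x_i(u)=e_i'u/\omega_i-8$ for $i<P$, and $x_P(u)=e_P'u/\omega_P+7$. Define

$$a_{ij}=\omega_iW_{ij}e_i+\omega_{i-1}\Delta_je_{i-1},$$

$$s_{ij}(u)=\omega_i^2W_{ij}\{x_i(u)-h_{ij}\}+\omega_{i-1}^2\Delta_j\{x_{i-1}(u)-K_{i-1}(E(j))\}, \tag{B.2}$$

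omitting the second terms when $i=1$. Then $s_{ij}(u)=s_{ij}(0)+a_{ij}'u$ and $\|a_{ij}\|^2\le122\omega_i^2$. For a state $t$, put $z(t)=\sum_i\sum_{j\le t_i}a_{ij}$. Telescoping gives

$$x_i(z(t))=K_i(t_i)+F(t_{i+1}). \tag{B.3}$$

**Lemma 2.** Let $0\le\tau\le1/50$, $u_0=0$ and $u_{m+1}=\tau u_m+(1-\tau)z(t^{(m+1)})$. For all $m\ge0$,

$$s_{ij}(u_m)\ge1\ \text{ if } j\le t_i^{(m+1)},\qquad s_{ij}(u_m)\le-1\ \text{ if } j>t_i^{(m+1)}.$$

*Proof.* Put $\xi_{m,i}=x_i(u_m)-x_i(z(t^{(m)}))$. Then $\xi_{0,i}=0$ and

$$\xi_{m+1,i}=\tau\left[\xi_{m,i}-\{x_i(z(t^{(m+1)}))-x_i(z(t^{(m)}))\}\right]. \tag{B.4}$$

The difference in braces is $\sigma_i$ times a weight if digit $i$ moves. It has absolute value at most 14 if digit $i+1$ moves, and it is zero otherwise. Hence $|\xi_{m,i}|\le14\tau/(1-\tau)\le2/7$. At $u=u_m$, the second term of (B.2) therefore has absolute value at most

$$14(33r+8+2/7)\,\omega_{i-1}^2<\omega_i^2. \tag{B.5}$$

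Write $t=t^{(m)}$. If digit $i$ is active, define its *next index* to be $t_i+1$ when $\sigma_i=1$, and $t_i$ when $\sigma_i=-1$.

*Case 1: $j$ is not the next index, or digit $i$ is inactive.* The conditions $j\le t_i$ and $j\le t_i^{(m+1)}$ are equivalent. By (B.1) and (B.3), $x_i(z(t))-h_{ij}$ is at least 3 if they hold, and at most $-3$ otherwise.

*Case 2: $j$ is the next index, and digit $i$ is not at a gate.* By Lemma 1(ii), no lower digit is active, so digit $i$ moves. Also $F(t_{i+1})=7\sigma_i$, and the definition of $h_{ij}$ gives

$$1\le\sigma_i\{x_i(z(t))-h_{ij}\}\le5.$$

In Cases 1 and 2, the first term of $s_{ij}(u_m)$ has the required sign and absolute value at least $9(1-2/7)\omega_i^2>6\omega_i^2$. The claim follows from (B.5).

*Case 3: $j$ is the next index, and digit $i$ is at a gate.* Now

$$x_i(z(t))=h_{ij},\qquad \Delta_j=\sigma_i\sigma_{i-1},\qquad E(j)=E(t_i),\qquad F(t_i)=7\sigma_{i-1}.$$

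Consequently,

$$\frac{\sigma_is_{ij}(u_m)}{\omega_{i-1}^2}=600rW_{ij}\sigma_i\xi_{m,i}+7-|K_{i-1}(E(t_i))-K_{i-1}(t_{i-1})|+\sigma_{i-1}\xi_{m,i-1}. \tag{B.6}$$

Let $\nu$ be as in Lemma 1(iii). By (B.4), the latest move of digit $i$ put $\sigma_i\xi_{\cdot,i}$ in $[-2/7,0]$, and each subsequent move multiplied it by $\tau$.

If $\nu\ge1$, digit $i$ does not move, and (B.6) is at most $7-9+2/7<-1$.

If $\nu=0$, no lower digit is active by Lemma 1(ii), so digit $i$ moves. At least $3r$ moves have followed its previous move, so (B.6) is at least

$$7-\tfrac27-6600r\cdot\tfrac27\cdot50^{-3r}>1.$$

Since $\omega_{i-1}\ge1$, the claim holds in both situations. □

Cases 2 and 3, together with (B.5) for $\tau=0$, also show that a moving digit $i$ with next index $j$ satisfies

$$|s_{ij}(z(t^{(m)}))|\le56\omega_i^2. \tag{B.7}$$

#### B.3 The data

Take $P=p$, $\tau=\rho q$ and $\lambda=\rho b/(1-\tau)$. The assumptions give

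$$\lambda r\le\frac1{147},\qquad \delta_0=\frac{\rho b}{600\omega_p^2}<10^{-5}.$$

Put $c_0=-5(\omega_1,\ldots,\omega_p)'$, $R=\|c_0\|$ and $c_{ij}=c_0+a_{ij}$. Then $25\omega_p^2\le R^2\le26\omega_p^2$.

We choose the weights, in lexicographic order of $(i,j)$, so that

$$\|c_{ij}\|^2-R^2=2\lambda s_{ij}(0). \tag{B.8}$$

Both sides are continuous in $W_{ij}$ and involve no later weight. After division by $\omega_i^2$, the left side differs from $W_{ij}^2-10W_{ij}$ by at most $336/(600r)<1$. It is thus below $-8$ at $W_{ij}=9$ and above $10$ at $W_{ij}=11$. After the same division, the right side has absolute value at most $2\lambda(11\cdot41r+1)<7$. The intermediate value theorem gives a solution in $[9,11]$.

It follows that $0.8R\le\|c_{ij}\|\le1.2R$ and, for every $u$,

$$\|c_{ij}+\lambda u\|^2-\|c_0+\lambda u\|^2=2\lambda s_{ij}(u). \tag{B.9}$$

The $i$-th coordinate of any $z(t)$ lies in $[0,49r\omega_i]$. Since $u_m$ is a convex combination of such vectors,

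$$\|\lambda u_m\|\le R/15. \tag{B.10}$$

Let $C\in\mathbb R^{k\times p}$ have the following rows $c^{(l)}$:

- $b$ copies of each $c_{ij}$;
- $3rpb$ *fillers*, equal to $c_0$;
- $b$ *anchors*, equal to $-3rp\,c_0$;
- $k-2q+b$ *dummies*, equal to $-b(k-2q+b)^{-1}\sum_{i,j}c_{ij}$.

The rows sum to zero. Since $k\ge4q$, the dummies have norm at most $0.6R$.

Put $Y_0=XC$, for which $\hat\Theta=C$. Let $\mathcal Y$ be the open set of $Y$ such that $\|\hat\theta_l-c^{(l)}\|<\delta_0$ for all $l$.

A set $S$ of $q$ rows has *type $t$* if it consists of the anchors, all copies of the $c_{ij}$ with $j\le t_i$, and $b(3rp-\sum_it_i)$ fillers. For such a set,

$$\sum_{l\in S}c^{(l)}=-\sum_{l\notin S}c^{(l)}=b\,z(t),\qquad \sum_{l\in S}\|c^{(l)}\|\le2.2qR. \tag{B.11}$$

#### B.4 Proof of (a)

We show by induction that

$$\|w_m-\lambda u_m\|\le\delta_0R/2,\qquad \|\theta_{m,l}\|\le\|c^{(l)}\|+R/10\quad\text{for all } l, \tag{B.12}$$

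and that $S_{m+1}$ has type $t^{(m+1)}$. The bounds hold for $m=0$. Assume that they hold for $m$.

Since $R\ge5$, the vector $\hat\theta_l+w_m$ is within $\delta_0R$ of $c^{(l)}+\lambda u_m$. By (B.10), its norm is at most $\|c^{(l)}\|+R/10$. Thus (5) gives

$$\|\mu_{m,l}\|\le\|c^{(l)}\|+R/10,\qquad \|\mu_{m,l}-\hat\theta_l-w_m\|\le2\delta_0(\|c^{(l)}\|+R/10). \tag{B.13}$$

In particular, $\|\mu_{m,l}-c^{(l)}-\lambda u_m\|\le4\delta_0R$ for every row other than an anchor.

In $\mathcal M_m$, the anchors therefore have norm above $2R$, and all other rows have norm at most $1.3R$. The fillers have norm above $0.9R$, and the dummies have norm at most $0.7R$.

By (B.9) and Lemma 2, the norms of $c_{ij}+\lambda u_m$ and $c_0+\lambda u_m$ differ by at least

$$\frac{2\lambda}{3R}>\frac{208\lambda}{600R}\ge8\delta_0R.$$

Hence every copy of $c_{ij}$ ranks above all fillers if $j\le t_i^{(m+1)}$, and below all fillers otherwise. At most $q$ rows rank above the fillers, and the anchors and fillers together number $q$. Thus $S=S_{m+1}$ has type $t^{(m+1)}$, and every retained row has norm above $0.9R$.

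Next,

$$w_{m+1}=\tau w_m-\rho\sum_{l\notin S}\hat\theta_l+\rho\sum_{l\in S}(\mu_{m,l}-\hat\theta_l-w_m),$$

whereas $\lambda u_{m+1}=\tau\lambda u_m+\rho b\,z(t^{(m+1)})$. By (B.11)–(B.13),

$$\|w_{m+1}-\lambda u_{m+1}\|\le\tau\delta_0R/2+\rho k\delta_0+4.6\tau\delta_0R<\delta_0R/2.$$

The second bound in (B.12) for $m+1$ follows from (B.13). This completes the induction. By Lemma 1(i), the sets $S_1,\ldots,S_T$ have distinct types. □

#### B.5 Proof of (b)

For $Y=Y_0$, we have

$$g(\Theta)=\tfrac12\|\Theta-C\|_F^2-\tfrac\rho2\|\Theta'1_k\|^2.$$

On a support $S$ of type $t$, the minimizer has rows $c^{(l)}+\lambda z(t)$ for $l\in S$, because the corresponding rows of the gradient vanish there. By (B.8), the minimum is

$$\phi(t)=\phi_0-b\lambda\Big\{\sum_i\sum_{j\le t_i}s_{ij}(0)+\tfrac12\|z(t)\|^2\Big\},$$

where $\phi_0$ does not depend on $t$.

A move of digit $i$ with next index $j$ increases the expression in braces by $\sigma_is_{ij}(z(t))+\|a_{ij}\|^2/2$. By (B.7), this is at most $117\omega_i^2$. Lemma 1(i) then gives

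$$\phi(t^{(1)})-\phi(t^{(T)})\le351b\lambda\sum_{i=1}^pr^{p-i+1}(600r)^{i-1}\le352b\lambda r^p600^{p-1}.$$

The retained rows of $\Theta_1$ are those of $C$. Since $q\lambda\le b/49$,

$$g(\Theta_1)-\phi(t^{(1)})\le\tfrac12q\lambda^2\|a_{p1}\|^2\le2b\lambda\omega_p^2.$$

All supports from $S_T$ onwards have type $t^{(T)}$, so $g_*\ge\phi(t^{(T)})$. Combining these bounds yields

$$g(\Theta_1)-g_*\le400\rho b^2r^p600^{p-1}.$$

Since $M\ge2r^p$ and $L-\ell\ge\delta_0$, the right side of (3) is at most $400\cdot600^pb\,\omega_p^2$. On the other hand, for each $m\le M$, at least $b$ rows of norm above $0.9R$ enter the support. Thus

$$\|\Theta_{m+1}-\Theta_m\|_F^2\ge0.81bR^2\ge20b\,\omega_p^2.$$

This proves (b). □

### C Proof of Corollary 1

Put

$$x=\min\left\{\frac k{200p},\ \frac1{600}\left(\frac{\rho k}{400p\delta}\right)^{1/p}\right\}.$$

The asserted bound is $(x/2)^p$, which is trivial if $x<1$. Otherwise take $r=\lfloor x\rfloor$ and $b=\lfloor k/(200rp)\rfloor\ge1$. Then $q=b(3rp+1)\le k/50$ and $br\ge k/(400p)$. Hence

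$$\delta_0\ge\frac{\rho k}{400p(600r)^p}\ge\delta.$$

Theorem 1(a) gives at least $r^p\ge(x/2)^p$ supports. □

### D Proof of Theorem 2

#### D.1 Proof of (a)

Write $I_k-(n\ell)^{-1}X'X=BB'$ with $B=(\beta_1,\ldots,\beta_k)'\in\mathbb R^{k\times d}$. The rows of $\mathcal M_m$ are $\hat\theta_l+U'\beta_l$, where $U=B'(\Theta_m-\hat\Theta)\in\mathbb R^{d\times p}$. A tie-free support is thus determined by a sign pattern without zeros of the $k$ polynomials

$$\|\hat\theta_l+U'\beta_l\|^2-\gamma$$

in the $dp+1$ variables $(U,\gamma)$. By Warren's theorem [12], $k\ge\nu$ polynomials of degree at most two in $\nu$ variables have at most $(8ek/\nu)^\nu$ such patterns. □

#### D.2 Proof of (b)

Use B.1 and B.2 with $P=dp$, $\tau=0$ and all $W_{ij}=10$. Identify $\mathbb R^{dp}$ with $\mathbb R^{d\times p}$ by listing the entries row by row, alternately from the left and from the right. Consecutive entries share a row or a column, so each $a_{ij}$ has rank one. Write $a_{ij}=\beta_{ij}v_{ij}'$ with $\|v_{ij}\|=1$.

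For small $\rho>0$, define $B$ and $\hat\Theta$ by the following $k=3q$ pairs of rows:

- a *counter row* $(\beta_{ij},\{1+\rho s_{ij}(0)\}v_{ij})$ for each $(i,j)$;
- a *dummy* $(-2\beta_{ij},v_{ij}/2)$ for each $(i,j)$;
- a *filler* $(0,(1+l\rho^2)e_1)$ for each $l=1,\ldots,q$.

Take $X$ with $n^{-1}X'X=I_k-\rho BB'$, and put $Y=X\hat\Theta$. Since $k>d$, we have $\ell=1$, and the condition number tends to one as $\rho\to0$. With $U_m=B'(\Theta_m-\hat\Theta)$, we have $\mathcal M_m=\hat\Theta+\rho BU_m$.

Suppose that $\|U_m-z(t^{(m)})\|_F\le\sqrt\rho$, as holds for $m=0$. In $\mathcal M_m$, counter row $(i,j)$ then has norm

$$1+\rho s_{ij}(z(t^{(m)}))+O(\rho^{3/2}).$$

The dummies have norm $1/2+O(\rho)$, and the fillers have distinct norms $1+O(\rho^2)$. The implied constants depend only on $d$, $p$ and $r$.

For small $\rho$, Lemma 2 shows that this step is tie-free. It retains exactly the counter rows with $j\le t_i^{(m+1)}$, together with fillers.

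In $U_{m+1}$, each retained row contributes $O(\rho)$, each discarded counter row contributes $-a_{ij}+O(\rho)$, each dummy contributes $a_{ij}$, and the fillers contribute nothing. Hence $U_{m+1}=z(t^{(m+1)})+O(\rho)$, which continues the induction for small $\rho$. Lemma 1(i) gives the number of supports. □
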